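# Self-minimaxity, up to a constant, of restricted maximum likelihood for count data

Claude

*Autonomous unpublished manuscript*

**Summary**

An estimator is self-minimax if it is minimax once the loss is divided by its own risk. We study how far restricted maximum likelihood can fall short of this property. Consider independent Poisson counts whose means are at least $v>0$ and whose log-means lie in an arbitrary closed convex set. We show that no estimator reduces the Kullback–Leibler or Hellinger risk of maximum likelihood everywhere by more than a factor depending only on $v$. The factor is free of the dimension and of the restriction, and no upper bound on the means is needed. The same holds for binomial counts with variances at least $v$. It also holds for negative binomial counts with variances at least $v$ and a bounded variance-to-mean ratio, with a factor that depends on this bound as well. The lower bound cannot be removed: for some Poisson restrictions, the risk can be reduced everywhere by a factor of order $v^{-1/2}$. Finally, for a single mean restricted to a compact set, in any one-parameter exponential family and under squared error loss, we obtain the sharp factor 2 for non-decreasing, range-preserving estimators.

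*AMS 2020 subject classifications:* 62C15, 62C20, 62F30, 60E15

*Keywords and phrases:* Approximate admissibility; Binomial; Convex restriction; Maximum likelihood; Negative binomial; Poisson; Self-minimaxity; Weak transport.

## 1. Introduction

Maximum likelihood is the usual way to take a parametric restriction into account, and it is often inadmissible. Much of the theory of restricted parameter spaces is concerned with improving on it (see Marchand & Strawderman, 2004; van Eeden, 2006). We ask how large a uniform improvement can be.

For an estimator $\delta_0$ with positive, finite risk on a restricted parameter space $K$, set
$$\mathrm{sm}(\delta_0)=\inf_\delta\,\sup_{\eta\in K}\frac{R(\eta,\delta)}{R(\eta,\delta_0)}\in[0,1].\tag{1.1}$$
Marchand, Rancourt & Strawderman (2020) refer to the case $\mathrm{sm}(\delta_0)=1$ as *self-minimaxity*. They consider a one-parameter exponential family with mean $\theta$ and variance $\mathbb V(\theta)$, where $\mathbb V(\theta)/\theta^2\to\lambda<\infty$ as $\theta\to\infty$. Under the conditions of Karlin (1958), they prove that $X/(1+\lambda)$ stays self-minimax when $\theta$ is bounded below, and that many other multiples of $X$ do not. Their result includes the Poisson and negative binomial models, to which invariance arguments do not apply. It concerns linear estimators of a single mean.

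For a normal mean vector, much more is known. Chatterjee (2014) proved that (1.1) is bounded below by a universal constant for least squares over any closed convex set. Chen, Guntuboyina & Zhang (2017), who call (1.1) the normalized minimax risk, added convex penalties and placed the constant between $6.05\times10^{-6}$ and $1/2$. Kur, Putterman & Rakhlin (2023) gave a shorter proof by a fixed point argument, along with related results for additive noise satisfying Lipschitz concentration.

In the normal model, the noise has the same law at every parameter value and the estimator is a contraction in the metric of the loss. Neither property is available for counts. For exponential families, Li, Yi & Neykov (2025) determine minimax rates when the natural parameters lie in a fixed bounded box. Sadhanala et al. (2022) observe that penalized Poisson likelihood can degenerate when the true means are very small. We know of no earlier dimension-free bound on (1.1) for count models.

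Let $X_1,\dots,X_d$ be independent, with
$$X_i\sim e^{\eta_i x-A_i(\eta_i)},\qquad \theta_i=A_i'(\eta_i),\qquad \sigma_i^2=A_i''(\eta_i),\tag{1.2}$$
where each $X_i$ is Poisson, binomial with known $n_i$, or negative binomial with known index $r_i$. The vector $\eta$ is restricted to a closed convex set $K$ with more than one point. We write $\hat\eta$ for the maximum likelihood estimator over $K$ and $\hat\theta$ for the corresponding vector of means. For one coordinate, define
$$\rho(\eta,\eta')=\Big|\int_\eta^{\eta'}\sigma\Big|,\qquad \mathrm{KL}(\eta,\eta')=A(\eta')-A(\eta)-(\eta'-\eta)A'(\eta),$$
and $J(\eta,\eta')=\mathrm{KL}(\eta,\eta')+\mathrm{KL}(\eta',\eta)=(\eta-\eta')(\theta-\theta')$. By an *information loss* we mean one of
$$\sum_i\rho_i^2(\eta_i,\delta_i),\quad \sum_i\mathrm{KL}_i(\eta_i,\delta_i),\quad \sum_i\mathrm{KL}_i(\delta_i,\eta_i),\quad \sum_iJ_i(\eta_i,\delta_i).\tag{1.3}$$
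These do not depend on whether estimates are reported on the natural scale or on the mean scale. In the Poisson case $\rho=2|\sqrt\theta-\sqrt{\theta'}|$, so the first is Hellinger loss. We also consider normalized squared error, $\sum_i(\tilde\theta_i-\theta_i)^2/\sigma_i^2$, for an estimate $\tilde\theta$ of the means.

Section 2.1 shows that the analogue of Chatterjee's theorem is false for Poisson counts (Theorem 2.1). Our principal result, Theorem 2.2, shows that a lower bound on the means restores it. Binomial counts are covered under a lower bound on the variances, and negative binomial counts under a further bound on the variance-to-mean ratio. The main difficulty is that the variance of a single coordinate may range over arbitrarily many orders of magnitude within $K$. Theorem 2.3 gives the sharp constant for a single mean in a compact set, and examples follow in Section 2.3. Section 3 is devoted to the proof of Theorem 2.2.

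## 2. Main results

### 2.1. A non-minimaxity result

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every $v\in(0,1]$, there are a dimension $d$ and a compact convex set $K$ of Poisson log-means, with all means at least $v$, such that*
$$\mathrm{sm}(\hat\eta)\le C\sqrt v$$
*under every information loss and under normalized squared error.*

**Proof.** Since $\mathrm{sm}\le1$, we may assume that $v$ is small. Put $N=\lceil v^{-2}\rceil$, $k=Nv\in[1/v,2/v]$ and $m=\sqrt k$. Take $2N+1$ counts $X_0$ and $X_j^\pm$, $1\le j\le N$, with means $\theta_0=me^w$ and $\theta_j^\pm=ve^{\xi_j^\pm}$. Define $K$ by
$$|w|\le1,\qquad 0\le\xi_j^\pm\le1\pm w,\qquad \sum_j(\xi_j^++\xi_j^-)\le8k.\tag{2.1}$$
Each mean varies over $K$ by a factor of at most $e^2$. For estimators with values in $K$, the five losses are therefore equal up to absolute constants, and we work with normalized squared error.

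Since $e^\xi-1\le4\xi$ on $[0,2]$, we have $\sum_{j,\pm}(\theta_j^\pm-v)\le32kv\le64$ on $K$. Estimate $\theta_0$ by the truncation of $X_0$ to $[m/e,me]$, and every other mean by $v$. This estimator takes values in $K$ and has risk at most $65$.

We now bound the risk of $\hat\eta$ from below. The totals $T^\pm=\sum_jX_j^\pm$ are independent Poisson variables with means in $[k,k+64]$. Consider the two events
$$E_\pm=\{X_0\le6m,\ \ T^++T^-\le4k,\ \ \pm(T^+-T^-)\ge7m\}.$$
By Markov's inequality and the central limit theorem, both have probability at least some absolute $p>0$, uniformly over $K$ and small $v$.

Maximize the likelihood without the last constraint in (2.1). As $ve^2<1$, the optimum for fixed $w$ has $\xi_j^\pm=1\pm w$ if $X_j^\pm\ge1$, and $\xi_j^\pm=0$ otherwise. On either event, this solution satisfies the omitted constraint. Let $N^\pm\le T^\pm$ be the numbers of non-zero counts. The profile log-likelihood in $w$ has derivative
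$$(T^+-T^-)+(X_0-me^w)-v\,(N^+e^{1+w}-N^-e^{1-w}).$$
On either event, the second term is at most $6m$ in absolute value and the third is at most $8e^2<m$. Hence $\hat w=\pm1$ on $E_\pm$.

Whatever the true $w$, it follows that $|\hat w-w|\ge1$ with probability at least $p$. The risk of $\hat\eta$ is thus at least $p\,(m/e)(1-1/e)^2$ everywhere on $K$. As $m\ge v^{-1/2}$, the result follows. □

### 2.2. Minimaxity up to a constant

Fix $v>0$ and $\kappa\ge1$, and assume that
$$v\le\sigma_i^2\le\kappa\,\theta_i\qquad\text{for all } i \text{ and all }\eta\in K.\tag{2.2}$$
The second inequality is automatic, with $\kappa=1$, for Poisson and binomial counts. For Poisson counts, (2.2) is just the lower-bound restriction $\theta_i\ge v$.

Let $I_i$ be the closed interval of values $\eta_i$ satisfying (2.2). It is a half-line in the Poisson case and is compact otherwise. Moving the $i$th estimate to the nearest point of $I_i$ does not increase any of our losses, so we may suppose that estimators take values in $\prod_iI_i$.

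**Theorem 2.2.** *There is a constant $C=C(v,\kappa)$ with the following property. For every $d$, every model (1.2), and every closed convex $K$ with more than one point that satisfies (2.2), there is a proper prior $\pi$ on $K$ such that, for every estimator $\delta$,*
$$0<\int\mathbb E_\eta\sum_iJ_i(\eta_i,\hat\eta_i)\,d\pi(\eta)\ \le\ C\int\mathbb E_\eta\sum_i\min\{\rho_i^2(\eta_i,\delta_i),1\}\,d\pi(\eta).\tag{2.3}$$

The proof is in Section 3. In (2.3), maximum likelihood is charged the largest of the losses (1.3), while its competitor is charged at most one unit per coordinate. A single prior therefore serves for all losses in between.

**Corollary 2.1.** *Under the assumptions of Theorem 2.2, there is $c=c(v,\kappa)>0$ such that:*

**(a)** *$\mathrm{sm}(\hat\eta)\ge c$ under every information loss;*

**(b)** *$\mathrm{sm}(\hat\eta)\ge c/B$ under normalized squared error, if each variance $\sigma_i^2$ varies over $K$ by a factor of at most $B$.*

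**Proof.** By Lemma 3.1(iii) below, each information loss lies between $c\sum\rho_i^2$ and $\sum J_i$. By Lemma 3.1(i), normalized squared error is at least $c\sum\rho_i^2$, and in case (b) it is at most $CB\sum J_i$ for estimates in $K$. If $R(\eta,\delta)\le sR(\eta,\hat\eta)$ on $K$, integrating against $\pi$ and using (2.3) gives the stated lower bounds on $s$. □

In particular, consider Poisson means larger than $\theta_0\ge0$ under an information loss. The infimum of $\mathrm{sm}(\hat\eta)$ over all dimensions and all compact convex sets of log-means is positive if and only if $\theta_0>0$.

For a single mean, a different prior gives the exact constant, with no condition on the family.

**Theorem 2.3.** *Let $X$ follow any one-parameter natural exponential family, and restrict its mean $\theta$ to a compact subset $\Theta_0$ of the open mean space. Let $\delta_0$ be a non-decreasing estimator with values in $\Theta_0$ that is not almost surely constant. Then $\mathrm{sm}(\delta_0)\ge1/2$ under any weighted squared error loss. The constant cannot be increased, even for maximum likelihood on an interval.*

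**Proof.** Weights cancel in (1.1), so we use squared error. Consider the Markov kernel on $\Theta_0$ that sends $\theta$ to the law of $\delta_0(X)$ under $\mathbb P_\theta$. This iterated parametric bootstrap is familiar from bias reduction (e.g., Koltchinskii & Zhilova, 2021). The kernel is continuous in total variation, so it has an invariant probability $\pi$ by the Krylov–Bogolyubov theorem.

Take $\pi$ as the prior. Then $\delta_0=\delta_0(X)$ and $\theta$ have the same marginal law. The posterior mean $m=\mathbb E(\theta\mid X)$ is non-decreasing in $X$, by the monotone likelihood ratio property. Hence, for each event $F=\{m>t\}$, there is a number $b$ with $\delta_0\ge b$ on $F$ and $\delta_0\le b$ off $F$. Consequently,
$$\mathbb E(\theta-b)1_F\le\mathbb E(\theta-b)_+=\mathbb E(\delta_0-b)_+=\mathbb E(\delta_0-b)1_F.$$
Thus $\mathbb E(\delta_0-\theta)1_{\{m>t\}}\ge0$ for all $t$. Integrating in $t$ and using $\mathbb E\delta_0=\mathbb E\theta$, we obtain $\mathbb E\,\delta_0\theta=\mathbb E\,\delta_0m\ge\mathbb E\,\theta m=\mathbb E\,m^2$. It follows that
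$$\mathbb E(\delta_0-\theta)^2=2\,\mathbb E\theta^2-2\,\mathbb E\,\delta_0\theta\le2\,\mathbb E(m-\theta)^2.$$
The left side is positive and the right side is twice the Bayes risk, which proves the bound.

For sharpness, let $X$ be Bernoulli with mean $\frac12+u$, where $|u|\le\epsilon<\frac14$. Maximum likelihood has risk $\epsilon^2+(1-4\epsilon)u^2$, and the constant estimator $\frac12$ has risk $u^2$. Hence $\mathrm{sm}\le1/(2-4\epsilon)$. □

### 2.3. Examples

**Example 2.1.** **(i)** (Ordered Poisson means) The restriction $v\le\theta_1\le\dots\le\theta_d$ is convex in the log-means, as is its analogue for any partial order. Corollary 2.1(a) applies with the same constant for all $d$ and all such orders, although the means are unbounded.

**(ii)** (Log-linear models) Let $\eta=o+Z\beta$, with any offset $o$ and design matrix $Z$. Let $\beta$ range over a polyhedron or a compact convex set, and require the Poisson means to be at least $v$. The constant does not depend on the design, the number of covariates or the constraint on $\beta$.

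**(iii)** (Logistic regression) For grouped data, the same conclusion holds under $n_ip_i(1-p_i)\ge v$, which allows $p_i$ to be of order $1/n_i$. For binary data with $|\eta_i|\le L$, both parts of Corollary 2.1 apply, with constants depending only on $L$.

**(iv)** (Negative binomial) Here $\sigma_i^2=\theta_i(1+\theta_i/r_i)$, so (2.2) holds when $v\le\theta_i\le(\kappa-1)r_i$.

**Remark 2.1.** Compactness cannot simply be dropped from Theorem 2.3. For $X\sim N(\theta,1)$ with $\theta\in\mathbb R$, we have $\mathrm{sm}(X+b)=1/(1+b^2)$.

## 3. A prior for restricted maximum likelihood in discrete models

We first find a point $\eta^*$ at which $\hat\eta$ is nearly unbiased. The prior is the sampling law of $\hat\eta$ at $\eta^*$, contracted towards $\eta^*$. Using Brouwer's theorem to find a point of small bias is an idea of Kur, Putterman & Rakhlin (2023), and priors defined as laws of random maximizers appear in Chatterjee (2014) and Chen, Guntuboyina & Zhang (2017). The two main new steps are Lemma 3.4, which decouples $\hat\eta$ from side information, and Lemma 3.5, which shows that large errors at $\eta^*$ are controlled by small ones.

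From now on, $c$ and $C$ denote positive constants depending only on $(v,\kappa)$, and $\asymp$ denotes equality up to such constants. We write
$$\omega(y)=y^2+|y|^{5/2}.$$
The three families have variance $\sigma^2=\theta(1+\gamma\theta)$, with $\gamma=0$, $-1/n$ and $1/r$ respectively. The fourth cumulant is $\sigma^2(1+6\gamma\sigma^2)$, and $\gamma\sigma^2\le\kappa^2$ under (2.2). Hence every standardized linear combination of the $X_i$ has fourth moment at most $C$.

### 3.1. Preliminary results

The three lemmas of this subsection are proved in the Appendix.

**Lemma 3.1.** *Fix a coordinate and $\eta,\eta'\in I$. Let $\Delta=|\eta-\eta'|$ and $\rho=\rho(\eta,\eta')$, and let $\bar\sigma$ be the maximum of $\sigma$ between $\eta$ and $\eta'$. Then $|(\log\sigma)'|\le\kappa$ on $I$, and:*

**(i)** *$\rho\asymp\bar\sigma(\Delta\wedge1)$, $\ |\theta-\theta'|\asymp\bar\sigma\rho$, and $\bar\sigma\le\sigma(\eta)+\kappa\rho$;*

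**(ii)** *$e^{\Delta/4}\le C(1+\rho)$, $\ \Delta\le C\min\{\rho,\rho^{1/5}\}$, and $\bar\sigma\Delta\le C\rho(1+\Delta)\le C(\rho+\rho^{6/5})$;*

**(iii)** *$c\rho^2\le\mathrm{KL}(\eta,\eta')$ and $\rho^2\le J(\eta,\eta')\asymp\rho^2(1+\Delta)$;*

**(iv)** *$J(\eta,\eta'')\le C\{J(\eta,\eta')+\omega(\rho(\eta',\eta''))\}$ for all $\eta''\in I$.*

The log-likelihood $\langle x,\eta\rangle-\sum A_i(\eta_i)$ is strongly concave on $K$. It has a unique maximizer $\hat\eta(x)$, and we denote its maximum by $\varphi(x)$. The first-order condition is
$$\langle x-\hat\theta(x),\,\zeta-\hat\eta(x)\rangle\le0\qquad(\zeta\in K).\tag{3.1}$$
Applied at $x'$ with $\zeta=\hat\eta(x)$, it can be rewritten as
$$\sum_i\mathrm{KL}_i(\hat\eta_i(x'),\hat\eta_i(x))\le\varphi(x')-\varphi(x)+\langle\hat\eta(x),x-x'\rangle.\tag{3.2}$$
Exchanging $x$ and $x'$ and adding gives
$$\sum_iJ_i(\hat\eta_i(x'),\hat\eta_i(x))\le\langle\hat\eta(x')-\hat\eta(x),\,x'-x\rangle.\tag{3.3}$$
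In particular, $\hat\eta$ is $(1/v)$-Lipschitz, the left side of (3.3) is at most $|x-x'|^2/v$, and $\varphi$ grows at most quadratically. All moments used below are therefore finite.

Given a base point $\eta^*\in K$, with means $\theta_i^*$ and standard deviations $\sigma_i^*$, we measure the error of $\hat\eta$ on three scales:
$$\xi_i(x)=\hat\eta_i(x)-\eta_i^*,\qquad z_i(x)=\sigma_i^*\xi_i(x),\qquad y_i(x)=\int_{\eta_i^*}^{\hat\eta_i(x)}\sigma_i.$$
Lemma 3.1 gives
$$|\xi_i|\le C|y_i|^{1/5},\qquad c\,(|y_i|\wedge1)\le|z_i|\le C(|y_i|+|y_i|^{6/5}),\qquad z_i^2e^{|\xi_i|/16}\le C\omega(y_i).\tag{3.4}$$
For the lower bound on $|z_i|$, note that $|z_i|\le1$ forces $|\xi_i|\le v^{-1/2}$, and that $\sigma_i$ changes by a bounded factor over such a distance. For the last bound, use $(1+\Delta)^2e^{\Delta/16}\le Ce^{\Delta/8}\le C(1+\rho)^{1/2}$.

When no argument is shown, these functions are evaluated at $X\sim\mathbb P_{\eta^*}$. Put
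$$S=\sum_i\mathbb Ez_i^2,\qquad W=\sum_i\mathbb E\,\omega(y_i).$$

**Lemma 3.2.** *There is $\eta^*\in K$ for which $S>0$ and $|\mathbb Ez|^2\le\min\{1,S/16\}$.*

Fix such an $\eta^*$. For binomial coordinates, we replace $(X_i,\eta_i)$ by $(n_i-X_i,-\eta_i)$ if necessary, so that $\theta_i^*\le n_i/2$. This leaves the problem unchanged and ensures that $\theta_i^*\le2\sigma_i^{*2}$ for all $i$.

Consider one coordinate, with law $P$ and mean $\theta$ at $\eta^*$. Let $q=\theta/(r+\theta)$ in the negative binomial case, and $q=0$ otherwise. Then $1-q\ge1/\kappa$. Define the strictly convex function
$$\Lambda(t)=\int_0^t\log\frac{\theta+s}{\theta+qs}\,ds\qquad(t\ge0),$$
which satisfies
$$\frac1{2\kappa}\min\{t/\theta,1\}\le\Lambda'(t)\le t/\theta.\tag{3.5}$$
We write $H(Q|P)$ for relative entropy.

**Lemma 3.3.** *There is $a=a(v,\kappa)\in(0,1]$ with the following property. If $H(Q|P)<\infty$, there is a pair $Z\sim Q$, $\tilde Z\sim P$ such that $T=Z-\mathbb E(\tilde Z\mid Z)$ satisfies*
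$$\mathbb E\,\Lambda(a|T|)\le H(Q|P)\qquad\text{and}\qquad T\ge-\theta.$$

### 3.2. Decoupling and a moment comparison

Let $\mathcal I(X;U)$ denote mutual information, and put $M_0=16/a$.

**Lemma 3.4.** *Let $X\sim\mathbb P_{\eta^*}$, and let $U$ be a countably valued random element with $\mathcal I(X;U)<\infty$. There is $\tilde X\sim\mathbb P_{\eta^*}$, independent of $U$, such that for all $M\ge M_0$,*
$$\mathbb E|y(X)-y(\tilde X)|^2\le C\{M\,\mathcal I(X;U)+W/M\}.$$

**Proof.** We couple one coordinate at a time, as in Marton (1996) and Gozlan et al. (2017). Apply Lemma 3.3 with $Q$ equal to the law of $X_i$ given $(U,X_1,\dots,X_{i-1})$. This gives a kernel for drawing $\tilde X_i$ from $(U,X_1,\dots,X_i)$. Make these draws independently, given $(U,X)$.

Given $U$ and all earlier pairs $(X_j,\tilde X_j)$, the variable $\tilde X_i$ has the unconditional law of $X_i$. Thus $\tilde X\sim\mathbb P_{\eta^*}$, independently of $U$. With $T_i=X_i-\mathbb E(\tilde X_i\mid U,X)$, the chain rule for relative entropy gives
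$$\sum_i\mathbb E\,\Lambda_i(a|T_i|)\le\mathcal I(X;U),\qquad T_i\ge-\theta_i^*.$$

Take expectations in (3.2) with $x=X$ and $x'=\tilde X$. Since $X$ and $\tilde X$ have the same law, the terms in $\varphi$ cancel and $\hat\eta$ may be replaced by $\xi$. By Lemma 3.1(iii),
$$c\,\mathbb E|y(X)-y(\tilde X)|^2\le\sum_i\mathbb E\,\xi_iT_i.$$
Dropping the index, we claim that
$$\xi T\le M\Lambda(a|T|)+\frac{\kappa\,\theta^*\xi^2}{a^2M}\,e^{|\xi|/(aM)}.\tag{3.6}$$
This is trivial if $\xi T\le0$. If $\xi$ and $T$ are both negative, then $a|T|\le\theta^*$, so (3.5) gives $\Lambda(a|T|)\ge a^2T^2/(4\kappa\theta^*)$. The claim then follows from the arithmetic–geometric mean inequality.

If both are positive, put $u=\xi/(aM)\le\xi$. We have $qe^u\le qe^\xi\le1-1/\kappa$, because $\eta^*+\xi\in I$ and the negative binomial natural parameter is $\log q$. The convex conjugate of $\Lambda$ therefore satisfies
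$$\Lambda^*(u)=\int_0^u\frac{\theta^*(e^s-1)}{1-qe^s}\,ds\le\kappa\,\theta^*u^2e^u,$$
and (3.6) follows from Young's inequality.

By (3.4) and $aM\ge16$, the last term of (3.6) is at most $C\omega(y)/M$. Summing over the coordinates completes the proof. □

**Lemma 3.5.** *We have $W\le CS$.*

**Proof.** Put $S_0=\sum_i\mathbb E(y_i^2\wedge1)$, so that $S_0\le CS$ by (3.4). Let $m_i$ be a median of $y_i$, and let $D_i=|y_i-m_i|$. Then
$$m_i^2\wedge1\le2\,\mathbb E(y_i^2\wedge1),\qquad \sum_i\mathbb E(D_i^2\wedge1)\le CS_0.\tag{3.7}$$

*Step 1: deviations from the median.* Fix $t>0$. Let $B_1,\dots,B_d$ be independent fair Bernoulli variables, independent of $X$, and set
$$U_i=\max\{1_{\{y_i>m_i+t\}},\,B_i\}.$$
Comparing the conditional law of $U$ given $X$ with the uniform law on $\{0,1\}^d$ gives
$$\mathcal I(X;U)\le(\log2)\sum_i\mathbb P(y_i>m_i+t).$$
Take $\tilde X$ from Lemma 3.4. The event $\{U_i=0\}$ has probability at least $1/4$ and is independent of $\tilde X$. On this event $y_i(X)\le m_i+t$, so that
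$$\mathbb E\{y_i(X)-y_i(\tilde X)\}^2\ge\tfrac14\,\mathbb E(y_i-m_i-t)_+^2.$$
The same argument applies below the medians. Hence, for a constant $C_1$ and all $M\ge M_0$,
$$\sum_i\mathbb E(D_i-t)_+^2\le C_1\Big\{M\sum_i\mathbb P(D_i>t)+W/M\Big\}.$$
Choose $M=t^2/(16C_1)$ and integrate over $t\ge t_0$, where $t_0\ge\max\{1,4\sqrt{C_1M_0}\}$. This gives
$$\sum_i\mathbb E(D_i-t_0)_+^3\le\tfrac1{16}\sum_i\mathbb ED_i^3+CW/t_0.$$
Since $D^3\le8(D-t_0)_+^3+8t_0^3(D^2\wedge1)$, we conclude from (3.7) that
$$\sum_i\mathbb ED_i^3\le Ct_0^3S_0+CW/t_0.\tag{3.8}$$

*Step 2: the medians.* Fix $i$, and let $\mu\in I_i$ be the value of $\hat\eta_i$ at which $y_i=m_i$. Let $\bar\sigma(s)$ be the maximum of $\sigma_i$ between $\mu$ and $\mu+s$. The function $g(s)=|\int_0^s\bar\sigma|$ is convex. With $\rho=\rho_i(\mu,\mu+s)$, Lemma 3.1(ii) gives
$$\rho\le g(s)\le|s|\,\bar\sigma(s)\le C(\rho+\rho^{6/5}).$$
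By Jensen's inequality, $\rho_i(\mu,\mathbb E\hat\eta_i)\le C(1+\mathbb ED_i^{6/5})$. Also $\rho_i(\mathbb E\hat\eta_i,\eta_i^*)\le C$, because $|\mathbb Ez_i|\le1$. Adding these bounds and using Jensen's inequality again, we get
$$|m_i|^{5/2}\le C(1+\mathbb ED_i^3).$$
Use this with (3.7) when $|m_i|\ge1$, and (3.7) alone when $|m_i|<1$. In both cases,
$$\omega(m_i)\le C\{\mathbb E(y_i^2\wedge1)+\mathbb ED_i^3\}.$$

*Step 3: conclusion.* We have $\omega(y_i)\le C\{\omega(m_i)+(D_i^2\wedge1)+D_i^3\}$. By Step 2, (3.7) and (3.8),
$$W\le C\Big(S_0+\sum_i\mathbb ED_i^3\Big)\le Ct_0^3S_0+CW/t_0.$$
As $W<\infty$, taking $t_0$ to be a large enough constant yields $W\le CS_0\le CS$. □

### 3.3. Risk bounds

**Lemma 3.6.** *For every $\eta\in K$, with $h_i=\rho_i(\eta_i,\eta_i^*)$,*
$$\mathbb E_\eta\sum_iJ_i(\eta_i,\hat\eta_i)\le C\Big\{W+\sum_i\omega(h_i)\Big\}.$$

**Proof.** Each of the three families is closed under binomial thinning. If $Z$ has mean $\alpha$ and $Z'$ is its thinning to mean $\alpha'\le\alpha$, then
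$$\mathbb E(Z-Z'\mid Z)=(\alpha-\alpha')\frac Z\alpha,\qquad \mathbb E(Z-Z'\mid Z')=(\alpha-\alpha')\frac{1+\gamma Z'}{1+\gamma\alpha'}.$$
For the negative binomial law, the second formula follows from its representation as a gamma mixture of Poisson laws.

Couple $X\sim\mathbb P_{\eta^*}$ and $X'\sim\mathbb P_\eta$ in this way, independently across coordinates. The conditional mean of $X_i'-X_i$, given either $X$ or $X'$, is of the form $(\theta_i-\theta_i^*)G$. Here $G\ge0$ is an affine function of one count, with mean 1 and standard deviation at most $\kappa/\sqrt v$. In particular $\mathbb EG^4\le C$.

Lemma 3.1(i) gives $|\theta_i-\theta_i^*|\le C(\sigma_i^*h_i+h_i^2)$. By (3.4) and Young's inequality, at any data point,
$$G\,|\theta_i-\theta_i^*|\,|\xi_i|\le CG\big(h_i|y_i|+h_i|y_i|^{6/5}+h_i^2|y_i|^{1/5}\big)\le\tfrac14y_i^2+C(1+G^{5/2})\,\omega(h_i).$$

Let $\mathcal J=\sum_i\mathbb EJ_i(\hat\eta_i(X'),\hat\eta_i(X))$. By (3.3),
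$$\mathcal J\le\mathbb E\langle\xi(X'),X'-X\rangle-\mathbb E\langle\xi(X),X'-X\rangle.$$
Conditioning on $X'$ in the first term and on $X$ in the second, we obtain
$$\mathcal J\le\tfrac14\mathbb E|y(X')|^2+\tfrac14W+C\sum_i\omega(h_i).$$
Since $\rho^2\le J$, we have $\mathbb E|y(X')|^2\le2\mathcal J+2W$. Therefore $\mathcal J\le C\{W+\sum_i\omega(h_i)\}$. Finally, Lemma 3.1(iv) gives
$$J_i(\hat\eta_i(X'),\eta_i)\le C\big\{J_i(\hat\eta_i(X'),\hat\eta_i(X))+\omega(|y_i(X)|+h_i)\big\},$$
and the result follows. □

**Proof of Theorem 2.2.** Let $X\sim\mathbb P_{\eta^*}$, and let $t\in(0,1/M_0]$ be a constant to be chosen. Take $\pi$ to be the law of
$$\eta^t=(1-t)\eta^*+t\,\hat\eta(X)\in K.$$
Since $\rho_i(\eta_i^t,\eta_i^*)\le|y_i|$, Lemmas 3.5 and 3.6 give
$$\int\mathbb E_\eta\sum_iJ_i(\eta_i,\hat\eta_i)\,d\pi\le CS.\tag{3.9}$$

It remains to bound the Bayes risk from below. Write $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$, and let $\chi_b$ truncate each coordinate to $[-b,b]$. By (3.4), $|z_i|^{25/12}\le C\omega(y_i)$, so that
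$$\|z-\chi_b(z)\|^2\le Cb^{-1/12}W.$$
By Lemma 3.5, we can fix $b=b(v,\kappa)$ so that this is at most $S/16$. Put $f(x)=\chi_b(z(x))$. Lemma 3.2 gives $\|z-\mathbb Ez\|\ge\frac34\sqrt S$, and hence
$$\|f(X)-u\|\ge\tfrac12\sqrt S\qquad\text{for every fixed }u\in\mathbb R^d.\tag{3.10}$$
On the part of $I_i$ where $\sigma_i^*|\zeta-\eta_i^*|\le b$, the ratio $\sigma_i^*/\sigma_i(\zeta)$ is at most $e^{\kappa b/\sqrt v}$. Thus, for $\zeta,\zeta'\in I_i$ and $0<b'\le b$,
$$\big|\chi_{b'}(\sigma_i^*(\zeta-\eta_i^*))-\chi_{b'}(\sigma_i^*(\zeta'-\eta_i^*))\big|\le C\min\{\rho_i(\zeta,\zeta'),1\}.\tag{3.11}$$

Given $X$, draw the observation $Y\sim\mathbb P_{\eta^t}$. By Lemma 3.1(ii),
$$\mathcal I(X;Y)\le\sum_i\mathbb E\,\mathrm{KL}_i(\eta_i^t,\eta_i^*)\le Ct^2W.$$
Apply Lemma 3.4 with $U=Y$ and $M=1/t$. Together with (3.11) and Lemma 3.5, it provides $\tilde X\sim\mathbb P_{\eta^*}$, independent of $Y$, with
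$$\|f(X)-f(\tilde X)\|^2\le CtS.$$
Fix $t=t(v,\kappa)$ so that this is at most $S/16$.

Now let $\delta$ be any estimator, and put $u_i(Y)=\chi_b\big(\sigma_i^*(\delta_i(Y)-\eta_i^*)/t\big)$. By (3.10) and independence, $\|f(\tilde X)-u(Y)\|\ge\frac12\sqrt S$. Therefore $\|f(X)-u(Y)\|\ge\frac14\sqrt S$. On the other hand, (3.11) with $b'=tb$ gives
$$t\,|f_i(X)-u_i(Y)|\le C\min\{\rho_i(\eta_i^t,\delta_i(Y)),1\}.$$
We conclude that
$$\int\mathbb E_\eta\sum_i\min\{\rho_i^2(\eta_i,\delta_i),1\}\,d\pi\ge cS.$$
With (3.9), this proves the second inequality in (2.3). Taking $\delta=\hat\eta$ proves the first. □

**Remark 3.1.** For compact $K$, Theorem 2.2 and Corollary 2.1 also hold for maximum likelihood with any continuous convex penalty on $\eta$, provided the estimator is not almost surely constant. Indeed, (3.2) and (3.3) remain true with $\varphi$ the penalized maximum. Brouwer's theorem, applied to $\eta\mapsto\mathbb E_\eta\hat\eta$, gives Lemma 3.2 with $\mathbb Ez=0$. The rest of the proof uses no other property of the estimator.

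## 4. Concluding remarks

For Poisson counts under the information losses, a positive lower bound on the means decides whether maximum likelihood is self-minimax up to a constant over all convex restrictions on the log-means. With such a bound, no competitor gains more than a fixed factor at every parameter value. Without it, the factor can be arbitrarily large. These results concern uniform improvements, and do not say that maximum likelihood has a nearly optimal maximum risk.

Several questions remain open. We do not know whether the order $\sqrt v$ in Theorem 2.1 is sharp. Theorem 2.2 does not cover negative binomial counts with fixed index and unbounded means, or restrictions that are convex in the means but not in the natural parameters. We also do not know whether the factor $B$ can be removed from Corollary 2.1(b).

## Appendix

**PROOF OF LEMMA 3.1.** We have $(\log\sigma)'=\frac12+\gamma\theta$. This lies in $[\frac12,\kappa]$ in the Poisson and negative binomial cases, and in $[-\frac12,\frac12]$ in the binomial case, where $\sigma(s)=\sqrt n/\{2\cosh(s/2)\}$. Let $\bar s$ be the point between $\eta$ and $\eta'$ at which $\sigma=\bar\sigma$. In all three cases, for $s$ between $\eta$ and $\eta'$,
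$$e^{-\kappa|s-\bar s|}\le\sigma(s)/\bar\sigma\le2e^{-|s-\bar s|/2}.\tag{A.1}$$

(i) Integrating (A.1) and its square gives the first two statements. The third follows from $|\sigma'|\le\kappa\sigma$.

(ii) Clearly $\Delta\le\rho/\sqrt v$. One endpoint is at distance at least $\Delta/2$ from $\bar s$, so $\sqrt v\le2\bar\sigma e^{-\Delta/4}$. For $\Delta\ge1$ we have $\bar\sigma\le C\rho$, and hence $e^{\Delta/4}\le C\rho$. The remaining statements follow from these bounds and (i).

(iii) The divergence $\mathrm{KL}(\eta,\eta')$ is the integral of $|\eta'-s|\sigma^2(s)$ between $\eta$ and $\eta'$. Restricting it to a subinterval of length $\Delta\wedge1$ containing $\bar s$ gives $\mathrm{KL}\ge c\bar\sigma^2(\Delta\wedge1)^2\ge c\rho^2$. Since $J=\Delta|\theta-\theta'|$, the Cauchy–Schwarz inequality gives $\rho^2\le J$, and (i) gives $J\asymp\rho^2(1+\Delta)$.

(iv) Use subscript 1 for the pair $(\eta,\eta')$ and subscript 2 for $(\eta',\eta'')$. By (iii),
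$$J(\eta,\eta'')\le C(\rho_1^2+\rho_2^2)(1+\Delta_1+\Delta_2).$$
By (ii) and (iii), only the two cross terms need attention. According as $\rho_2\le\rho_1$ or not, $\rho_2^2\Delta_1$ is at most $\rho_1^2\Delta_1$ or $C\rho_2^{11/5}$. If $\Delta_2\le1+32\kappa\Delta_1$, then $\rho_1^2\Delta_2\le CJ(\eta,\eta')$. Otherwise $\sigma(\eta')\le C\rho_2$, and
$$\rho_1\le C\sigma(\eta')e^{\kappa\Delta_1}\le C\rho_2e^{\Delta_2/32}.$$
In that case $\rho_1^2\Delta_2\le C\rho_2^2e^{\Delta_2/8}\le C\omega(\rho_2)$, by (ii). □

**PROOF OF LEMMA 3.2.** In this proof, $\xi,y,z$ and $S$ are defined at a variable base point $\eta\in K$, with $X\sim\mathbb P_\eta$. Constants $C_K$ may depend on the model, on $K$ and on a fixed $\eta^0\in K$, but not on $\eta$.

*A uniform lower bound on $S$.* For all small $\ell>0$ and every $\eta\in K$, convexity provides $\zeta\in K$ with $\sum_i\sigma_i^2(\zeta_i-\eta_i)^2=\ell^2$. The log-likelihood ratio of $\zeta$ to $\eta$ is at least $\ell Z-C\ell^2$, where $Z$ is a standardized linear combination of the $X_i$. The fourth moment bound gives $\mathbb EZ_+\ge c$. The log-likelihood ratio of $\hat\eta$ to $\eta$ is non-negative, is at least that of $\zeta$, and is at most $\langle X-\theta,\xi\rangle$. Hence
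$$c\ell-C\ell^2\le\mathbb E\langle X-\theta,\xi\rangle\le\sqrt{dS}.$$
Fixing a small $\ell$ shows that $\inf_{\eta\in K}S>0$.

*Bounded bias.* Let $Z_i=(X_i-\theta_i)/\sigma_i$. By (3.1) with $\zeta=\eta$, followed by (3.4) and Young's inequality,
$$|y|^2\le\langle\hat\theta-\theta,\xi\rangle\le\langle X-\theta,\xi\rangle=\sum_iZ_iz_i\le\tfrac12|y|^2+C\sum_i(1+|Z_i|^{5/2}).$$
Thus $\mathbb E|y|^2$ and $\mathbb E\langle X-\theta,\xi\rangle$ are at most $Cd$. In particular, the continuous function $\beta(\eta)=\mathbb E_\eta\hat\eta-\eta$ is bounded on $K$.

*An approximate fixed point.* For $\epsilon\in(0,1)$, the map $\eta\mapsto(\mathbb E_\eta\hat\eta+\epsilon\eta^0)/(1+\epsilon)$ sends the compact convex set $K\cap\{|\eta-\eta^0|\le\sup|\beta|/\epsilon\}$ into itself. By Brouwer's theorem, there is $\eta\in K$ with $\beta(\eta)=\epsilon(\eta-\eta^0)$. At this point, (3.1) with $\zeta=\eta^0$ gives
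$$\sum_i(\mathbb E\hat\theta_i-\theta_i)(\eta_i-\eta_i^0)\le\mathbb E\langle X-\hat\theta,\xi\rangle\le\mathbb E\langle X-\theta,\xi\rangle\le Cd.\tag{A.2}$$

For a Poisson coordinate with $\eta_i>\eta_i^0$, convexity of the exponential gives $\mathbb E\hat\theta_i-\theta_i\ge\theta_i\beta_i$. Its term in (A.2) is then at least $\sigma_i^2\beta_i^2/\epsilon$.

For any other coordinate, $\eta_i$ lies in a compact set that does not depend on $\epsilon$. Hence $\sigma_i^2\beta_i^2\le C_K\epsilon^2$. Its term in (A.2) is at least $-C_K$, because $|\hat\theta_i-\theta_i|\le C(\sigma_i+|y_i|)|y_i|$.

Altogether, $|\mathbb Ez|^2=\sum_i\sigma_i^2\beta_i^2\le C_K\epsilon$. A small enough $\epsilon$ gives the result. □

**PROOF OF LEMMA 3.3.** We use the following case of Theorem 1.2 of Gozlan, Roberto, Samson, Shu & Tetali (2018).

*Let $\mu$ be a law on $\mathbb R$ with finite mean and quantile function $F^{-1}$. Let $F_0$ be the distribution function of the density $\frac12e^{-|s|}$, and put $\Gamma=F^{-1}\circ F_0$. Let $\Psi:\mathbb R_+\to\mathbb R_+$ be convex, with $\Psi(s)=s^2$ on $[0,1]$. Suppose that*
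$$\Gamma(s+u)-\Gamma(s)\le L\,\Psi^{-1}(u+1)\qquad(s\in\mathbb R,\ u>0).$$
*Then, with $a=1/\{210\,L\,\Psi^{-1}(3)\}$, every law $\nu$ with finite mean satisfies*
$$\inf_{Z\sim\nu,\ \tilde Z\sim\mu}\mathbb E\,\Psi\big(a\,|Z-\mathbb E(\tilde Z\mid Z)|\big)\le H(\nu|\mu).$$

*Tail ratios.* Let $X\sim P$, with mass function $p$. On the support,
$$\frac{p(x+1)}{p(x)}=\frac{\theta(1+\gamma x)}{(x+1)(1+\gamma\theta)}.$$
For $x\ge\theta$, this is at most $\{\theta+q(x-\theta)\}/x=e^{-\Lambda'(x-\theta)}$. For $1\le x\le\theta-\kappa$,
$$\frac{p(x-1)}{p(x)}=1-\frac{\theta-x-\gamma\theta}{\theta\{1+\gamma(x-1)\}}\le\exp\Big(-\frac{\theta-\kappa-x}{\kappa\theta}\Big).$$
Both bounds decrease away from $\theta$. They therefore also bound $\mathbb P(X\ge x+1)/\mathbb P(X\ge x)$ and $\mathbb P(X\le x-1)/\mathbb P(X\le x)$, respectively.

*Quantile increments.* Let $k_1<k_2$ be the quantiles of $P$ at levels $F_0(s)$ and $F_0(s+u)$. Since $\log F_0$ and $\log(1-F_0)$ are 1-Lipschitz,
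$$\mathbb P(X\ge k_2)\ge e^{-u}\,\mathbb P(X\ge k_1+1),\qquad \mathbb P(X\le k_1)\ge e^{-u}\,\mathbb P(X\le k_2-1).$$
Among the integers strictly between $k_1$ and $k_2$, suppose that $j_+$ are at least $\theta$ and $j_-$ are at most $\theta-\kappa$. Multiplying the tail ratios gives $\Lambda((j_+-1)_+)\le u$ and $(j_--1)_+^2\le2\kappa\theta u$. Hence
$$k_2-k_1\le\Lambda^{-1}(u)+\sqrt{2\kappa\theta u}+\kappa+4\le C\Lambda^{-1}(u+1),\tag{A.3}$$
where we used $\Lambda^{-1}(u)\ge\sqrt{2\theta u}$ and $\theta\ge v/\kappa$.

*The entropy bound.* Let $\psi(s)=s^2$ for $s\le1$ and $\psi(s)=2s-1$ for $s>1$. Put
$$\Psi(s)=\max\{\psi(s),\,\Lambda(\sqrt\theta\,s)\}.$$
This function is convex, and $\Psi^{-1}(3)\le2$. By (3.5), it equals $s^2$ on $[0,1]$ and satisfies $\Psi(s)\le C\Lambda(\sqrt\theta s)\le\Lambda(C\sqrt\theta s)$. Thus $\Lambda^{-1}\le C\sqrt\theta\,\Psi^{-1}$, and (A.3) shows that the cited theorem applies to the law of $X/\sqrt\theta$ with $L\le C$.

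The law $Q$ has a finite mean, since $H(Q|P)<\infty$ and $P$ has an exponential moment. We conclude that, for some $a=a(v,\kappa)\in(0,1]$, the infimum of $\mathbb E\,\Lambda(a|T|)$ over all couplings of $Q$ and $P$ is at most $H(Q|P)$.

*The bound $T\ge-\theta$.* The infimum is attained. Indeed, the couplings form a compact set under pointwise convergence, each conditional mean $b(x)=\mathbb E(\tilde Z\mid Z=x)$ is continuous in the coupling by dominated convergence, and Fatou's lemma applies. We finish with an exchange argument, related to the monotonicity of optimal weak couplings (Gozlan & Juillet, 2020).

Take a minimizer, and suppose that $T(x_1)=x_1-b(x_1)<-\theta$ at an atom $x_1$ of $Q$. Then $b(x_1)>\theta$. Since $\mathbb E\,b(Z)=\theta$, some atom $x_2$ has $b(x_2)\le\theta$, and so $T(x_2)\ge-\theta>T(x_1)$. As $b(x_1)>b(x_2)$, there are $l_1>l_2$ such that $(x_1,l_1)$ and $(x_2,l_2)$ both carry positive mass.

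Move a small equal mass from these two pairs to $(x_1,l_2)$ and $(x_2,l_1)$. The marginals do not change. The quantity $Q(x_1)T(x_1)$ rises by the same amount as $Q(x_2)T(x_2)$ falls. By strict convexity of $\Lambda(a|\cdot|)$, the cost decreases, which is a contradiction. □
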